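\documentclass[bibliography=totoc]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\setkomafont{disposition}{\normalfont\bfseries}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand*{\R}{\mathbb{R}}
\newcommand*{\N}{\mathbb{N}}
\newcommand*{\X}{\mathbb{X}}
\newcommand*{\T}{\mathbb{T}}
\newcommand*{\D}{\mathrm{D}}
\newcommand*{\dd}{\mathrm{d}}
\newcommand*{\ind}{\mathbf{1}}

\title{Constructive Disintegration\\ in a Single Piecewise Chart}
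\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditioning a measure on an exact observation $h(x)=y$ produces a measure on
the fiber over $y$. The main theorem of Da Costa, Pf\"ortner and Cockayne states
that, on a Riemannian manifold, its density is proportional to the prior density
divided by the Jacobian of $h$. Their proof rests on the disintegration theorem
and five lemmas about disintegrations, while the shorter classical route first
establishes the coarea formula. We give a proof that needs none of these.
The observation map can always be completed to one global system of coordinates
$(h,w)$, provided $w$ is allowed an integer component. In these coordinates the
theorem is the elementary formula $p(t\mid y)=p(y,t)/p(y)$. The construction
uses the inverse function theorem, one block triangular determinant and
Tonelli's theorem. It covers $C^1$ manifolds, $\sigma$-finite measures and maps
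that are regular only almost everywhere.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Conditional distributions are easy to construct when the observed quantity is a
coordinate. If $(y,t)$ has a joint density $p$, one fixes $y$ and renormalises:
\begin{equation}
  \label{eq:elementary}
  p(t\mid y)=\frac{p(y,t)}{\int p(y,t')\,\dd t'}.
\end{equation}
To condition on a nonlinear observation $h(x)$, a first course in statistics
recommends finding an auxiliary variable $w(x)$ that makes $(h,w)$ a change of
coordinates, and then applying \eqref{eq:elementary}. This recipe appears to be
of limited scope, since a smooth $w$ need not exist globally. For instance,
there is none if a fiber of $h$ is a circle. General treatments therefore use
other tools, such as the coarea formula or the calculus of disintegrations
developed by \citet{dacosta2025}.

We observe that the recipe always works if $w$ may have an integer component.
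List countably many local charts of the form $(h,w_i)$, and let $w(x)$ record
the index $i$ of the first chart containing $x$, together with $w_i(x)$. Then
$(h,w)$ is a system of coordinates on the whole regular set of $h$, and the same
$w$ is a system of coordinates on every fiber of that set. These coordinates are
discontinuous, which does no harm to integration. As a result,
\citet[Theorem~2.14]{dacosta2025} follows from a single application of
\eqref{eq:elementary}. In Euclidean space it reads as follows.

\begin{theorem}
  \label{thm:euclidean}
  Let $\mu$ be a probability measure on $\R^d$ with Borel density $\rho$.
  Let $h\colon\R^d\to\R^n$ be a Borel map which, near $\mu$-almost every point,
  is $C^1$ with surjective derivative. For $h_\star\mu$-almost every $y$, the
  conditional distribution of $\mu$ given $h=y$ has density proportional to
  \begin{equation*}
    \rho(x)\,\det\bigl(\D h(x)\,\D h(x)^\top\bigr)^{-1/2}
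  \end{equation*}
  with respect to surface measure on the regular part of $h^{-1}(\{y\})$.
\end{theorem}

The general statement is Theorem~\ref{thm:main}.

\subsection{Related Work}
\label{sec:related-work}

\paragraph{Disintegrations}
The general theory is surveyed by \citet{chang1997}, and conditioning on smooth
maps of Riemannian manifolds was already treated by \citet{tjur1974}.
\citet{dacosta2025} start from the abstract existence theorem and prove rules
for identity maps, products, pushforwards, dominated measures and restrictions.
They combine these in a chart and then patch the local disintegrations together.
\citet[Proposition~2]{diaconis2013} obtain the formula for Lipschitz maps on
$\R^d$ by normalising the coarea formula of
\citet[3.2.12]{federer1969}. We treat zero and infinite normalising constants
as they do. More recently, \citet{saad2026} uses geometric measure theory to
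disintegrate probabilistic programs.

\paragraph{The coarea formula}
The simplest earlier proof known to us combines this normalisation with the
coarea formula for $C^1$ submersions. The usual proof of the latter, as in
\citet[Sections~1 and~2]{nicolaescu}, establishes an identity between Gram
determinants, applies Fubini's theorem in a chart adapted to $h$, and assembles
the local formulas with a partition of unity. There are variants based on
differential forms \citep[Appendix]{howard1993}, on fiber integration of
densities \citep[Proposition~3.8]{cibotaru2013}, and on delta functions
\citep[Theorem~4.1]{brylinski2026}. We take from this literature the adapted
charts and the factorisation \eqref{eq:factorisation} of the Jacobian, for which
see also \citet[Lemma~2.18]{cibotaru2013}. Both appear in the proof of
\citet{dacosta2025} as well.

\paragraph{Auxiliary variables}
Completing a statistic to a bijection is a classical device; see
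\citet[Section~1.9]{lehmann2005}, where the completion is assumed to exist.
Assigning each point to the first chart containing it is a standard way to
construct Riemannian volume \citep[Chapter~3]{grigoryan2009}. Our proof uses the
second device to supply the hypothesis of the first.

\subsection{Contributions}

\begin{itemize}
  \item We reduce the density formula, in its full generality, to
    \eqref{eq:elementary}. No coarea formula, partition of unity or existence
    theorem for disintegrations is used, and no local conclusions have to be
    patched together.
  \item We state the formula so that it remains meaningful when $h$ has no
    regular values, a case that the hypotheses allow
    (Remark~\ref{rmk:regular-values}).
\end{itemize}

\subsection{Structure of the Paper}

Section~\ref{sec:disintegration} fixes the setting.
Section~\ref{sec:building-blocks} recalls the two textbook facts on which we
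build, and Section~\ref{sec:manifolds} proves the theorem.
Section~\ref{sec:discussion} compares the proof with earlier ones.
Conventions are collected in Appendix~\ref{app:background}.

\section{Disintegration in a Single Chart}
\label{sec:disintegration}

Let $\X$ be a $d$-dimensional $C^1$ manifold with a continuous Riemannian metric
and volume measure $\omega_\X$. Let $\mu$ be a Borel measure on $\X$ and
$h\colon\X\to\R^n$ a Borel map. We write $\lambda$ for Lebesgue measure.

\begin{definition}[Disintegration]
  \label{def:disintegration}
  A family of Borel measures $\mu^h(\,\cdot\mid y)$ on $\X$, indexed by
  $y\in\R^n$, is a \emph{disintegration} of $\mu$ along $h$ if
  \begin{enumerate}[label=(\roman*)]
    \item \label{item:support}
      each $\mu^h(\,\cdot\mid y)$ vanishes outside $h^{-1}(\{y\})$, and
    \item \label{item:total}
      for each Borel set $A$, the function $\mu^h(A\mid\cdot\,)$ is Borel and
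      $\mu(A)=\int\mu^h(A\mid y)\,h_\star\mu(\dd y)$.
  \end{enumerate}
\end{definition}

A point $x$ is \emph{regular} if $h$ is $C^1$ near $x$ and $\D h(x)$ is
surjective. The regular points form an open set $R$, and we call
$F_y\coloneqq R\cap h^{-1}(\{y\})$ the regular part of the fiber over $y$.
The following hypotheses are implied by those of
\citet[Theorem~2.14]{dacosta2025}; see Appendix~\ref{app:background}.

\begin{assumption}
  \label{asm:main}
  \leavevmode
  \begin{enumerate}[label=(\roman*)]
    \item $\mu=\rho\,\omega_\X$ for a Borel function
      $\rho\colon\X\to[0,\infty)$.
    \item $\mu(\X\setminus R)=0$.
    \item $h_\star\mu$ is $\sigma$-finite.
  \end{enumerate}
\end{assumption}

\begin{remark}[Uniqueness]
  \label{rmk:uniqueness}
  It suffices to construct one disintegration, by the following standard
  argument. Properties \ref{item:support} and \ref{item:total} give
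  $\int_B\mu^h(A\mid y)\,h_\star\mu(\dd y)=\mu(A\cap h^{-1}(B))$ for all Borel
  $A$ and $B$. Since $h_\star\mu$ is $\sigma$-finite, this determines
  $\mu^h(A\mid\cdot\,)$ almost everywhere, and in particular
  $\mu^h(\X\mid\cdot\,)=1$ almost everywhere. Letting $A$ run through a
  countable generating $\pi$-system shows that any two disintegrations agree for
  $h_\star\mu$-almost every $y$.
\end{remark}

\subsection{Building Blocks}
\label{sec:building-blocks}

The first fact is \eqref{eq:elementary}. We include its proof because our
measures need not be finite.

\begin{lemma}[Joint over Marginal]
  \label{lem:elementary}
  Let $(\T,\dd t)$ be a $\sigma$-finite measure space and let
  $P=p(y,t)\,\dd y\,\dd t$ be a measure on $\R^n\times\T$ whose first marginal
  $\nu$ is $\sigma$-finite. Put $Z(y)\coloneqq\int p(y,t)\,\dd t$. Then
  $\nu=Z\lambda$, and $0<Z<\infty$ holds $\nu$-almost everywhere. For each
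  measurable $E\subset\R^n\times\T$, the function
  \begin{equation*}
    K(E\mid y)\coloneqq\frac{1}{Z(y)}\int\ind_E(y,t)\,p(y,t)\,\dd t,
  \end{equation*}
  set to zero where $Z(y)\in\{0,\infty\}$, is Borel and satisfies
  $\int K(E\mid y)\,\nu(\dd y)=P(E)$.
\end{lemma}

\begin{proof}
  By Tonelli's theorem, $N_E(y)\coloneqq\int\ind_E(y,t)\,p(y,t)\,\dd t$ is Borel
  and $\int N_E\,\dd\lambda=P(E)$. Taking $E=B\times\T$ gives $\nu=Z\lambda$.
  Hence $\{Z=0\}$ is $\nu$-null, and $\{Z=\infty\}$ is $\lambda$-null because
  $\nu$ is $\sigma$-finite. As $0\le N_E\le Z$, we have
  $K(E\mid\cdot\,)\,Z=N_E$ wherever $Z<\infty$. Integrate this against
  $\lambda$.
\end{proof}

The second fact is the definition of Riemannian volume, which we write in terms
of Jacobians. Let $M$ be a $k$-dimensional $C^1$ Riemannian manifold.

\begin{definition}[Jacobian]
  \label{def:jacobian}
  For a $C^1$ map $u\colon M\to\R^l$ with surjective derivative, $Ju(x)$ is the
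  absolute determinant of the restriction of $\D u(x)$ to
  $(\ker\D u(x))^\perp$, computed in orthonormal bases.
\end{definition}

The function $Ju$ is positive and continuous. The volume measure $\omega_M$ is
the Borel measure which, in every chart $\varphi$, has Lebesgue density
$(1/J\varphi)\circ\varphi^{-1}$. An entire atlas can be handled in the same
notation.

\begin{definition}[Piecewise Chart]
  \label{def:piecewise}
  Let $\varphi_i\colon U_i\to\R^k$, $i\in\N$, be charts covering $M$, where
  empty domains are allowed. Put $i(x)\coloneqq\min\{i:x\in U_i\}$. The
  associated \emph{piecewise chart} $\varphi\colon M\to\R^k\times\N$ and its
  Jacobian are
  \begin{equation*}
    \varphi(x)\coloneqq\bigl(\varphi_{i(x)}(x),\,i(x)\bigr),
    \qquad
    J\varphi(x)\coloneqq J\varphi_{i(x)}(x).
  \end{equation*}
\end{definition}

The Borel sets $E_i=U_i\setminus\bigcup_{j<i}U_j$ partition $M$, and $\varphi$
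maps $E_i$ homeomorphically onto the Borel set $\varphi_i(E_i)\times\{i\}$.
So $\varphi$ is a Borel isomorphism onto a Borel set. Summing the definition of
$\omega_M$ over the $E_i$ gives, for Borel $f\ge0$,
\begin{equation}
  \label{eq:volume}
  \int_M f\,\dd\omega_M
  =\int_{\varphi(M)}\frac{f}{J\varphi}\bigl(\varphi^{-1}(z)\bigr)\,\dd z,
\end{equation}
where $\dd z$ is the product of Lebesgue measure and counting measure.

\subsection{The Construction on Manifolds}
\label{sec:manifolds}

If $n>d$, then $R$ is empty and $\mu=0$, so we assume $n\le d$. Let
$\T\coloneqq\R^{d-n}\times\N$, so that $\R^d\times\N=\R^n\times\T$. All the
geometry is in the next lemma.

\begin{lemma}[Global Auxiliary Variable]
  \label{lem:auxiliary}
  There is a piecewise chart of $R$ of the form
  $\varphi=(h,w)\colon R\to\R^n\times\T$ such that, for every $y$, the
  restriction $w_y\coloneqq w|_{F_y}$ is a piecewise chart of the submanifold
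  $F_y$ and
  \begin{equation}
    \label{eq:factorisation}
    J\varphi=Jh\cdot Jw_y\qquad\text{on }F_y.
  \end{equation}
\end{lemma}

\begin{proof}
  At a point of $R$, the covectors $\D h_1,\dots,\D h_n$ are independent, so the
  differentials of some $d-n$ local coordinate functions complete them to a
  basis. By the inverse function theorem and second countability, $R$ is
  therefore covered by charts $\varphi_i=(h,w_i)\colon U_i\to\R^n\times\R^{d-n}$,
  $i\in\N$. In each of them, $F_y$ is the slice with first coordinate $y$. Thus
  $F_y$ is a $C^1$ submanifold with tangent spaces $\ker\D h$ and charts
  $w_i|_{U_i\cap F_y}$. A point $x\in F_y$ has the same first index $i(x)$ in
  both atlases. The two piecewise charts are therefore $(h,w)$ and $w|_{F_y}$,
  where $w(x)\coloneqq(w_{i(x)}(x),i(x))$.

  Given $x\in F_y$, take an orthonormal basis of $(\ker\D h(x))^\perp$ followed
  by one of $\ker\D h(x)$. In this basis
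  \begin{equation*}
    \D\varphi_{i(x)}(x)=\begin{pmatrix}H&0\\ \ast&W\end{pmatrix},
  \end{equation*}
  where $\lvert\det H\rvert=Jh(x)$ and $\lvert\det W\rvert=Jw_y(x)$ by
  Definition~\ref{def:jacobian}. Taking determinants gives
  \eqref{eq:factorisation}.
\end{proof}

We can now read off the disintegration. Measures on $F_y$ are regarded as
measures on $\X$ that vanish outside $F_y$.

\begin{theorem}[{Density of the Disintegration; \citealp[Theorem~2.14]{dacosta2025}}]
  \label{thm:main}
  Under Assumption~\ref{asm:main}, let
  \begin{equation*}
    Z(y)\coloneqq\int_{F_y}\frac{\rho}{Jh}\,\dd\omega_{F_y}.
  \end{equation*}
  Then $h_\star\mu=Z\lambda$, and $0<Z(y)<\infty$ for $h_\star\mu$-almost every
  $y$. The measures
  \begin{equation}
    \label{eq:main}
    \mu^h(\,\cdot\mid y)\coloneqq\frac{1}{Z(y)}\,\frac{\rho}{Jh}\,\omega_{F_y},
  \end{equation}
  set to zero where $Z(y)\in\{0,\infty\}$, form a disintegration of $\mu$ along
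  $h$. Every disintegration agrees with this one for $h_\star\mu$-almost every
  $y$.
\end{theorem}

\begin{proof}
  Take $\varphi=(h,w)$ from Lemma~\ref{lem:auxiliary}. Define the Borel function
  $p\coloneqq(\rho/J\varphi)\circ\varphi^{-1}$ on $\varphi(R)$, extend it by zero
  to $\R^n\times\T$, and let $P\coloneqq p(y,t)\,\dd y\,\dd t$. Note that
  $\varphi^{-1}(y,t)=w_y^{-1}(t)$, with both sides defined for the same pairs
  $(y,t)$.

  Let $A\subset\X$ be Borel and $E\coloneqq\varphi(A\cap R)$. Apply
  \eqref{eq:volume} first on $R$ and then on $F_y$, using
  \eqref{eq:factorisation} in the second case:
  \begin{align}
    \mu(A)=\int_{A\cap R}\rho\,\dd\omega_\X
      &=P(E), \label{eq:joint}\\
    \int_{A\cap F_y}\frac{\rho}{Jh}\,\dd\omega_{F_y}
      &=\int\ind_E(y,t)\,p(y,t)\,\dd t
      \qquad\text{for every }y. \label{eq:slice}
  \end{align}
  For $A=h^{-1}(B)$ we have $E=(B\times\T)\cap\varphi(R)$, so \eqref{eq:joint}
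  shows that $h_\star\mu$ is the first marginal of $P$. By \eqref{eq:slice},
  $Z(y)=\int p(y,t)\,\dd t$ and $\mu^h(A\mid y)=K(E\mid y)$.
  Lemma~\ref{lem:elementary} now gives the claims about $Z$ and
  Definition~\ref{def:disintegration}\ref{item:total}.
  Property~\ref{item:support} holds because $F_y\subset h^{-1}(\{y\})$, and
  uniqueness is Remark~\ref{rmk:uniqueness}.
\end{proof}

In Euclidean space $(Jh)^2=\det(\D h\,\D h^\top)$, which gives
Theorem~\ref{thm:euclidean}.

\begin{remark}[Regular Values]
  \label{rmk:regular-values}
  If $y$ is a regular value, then $F_y=h^{-1}(\{y\})$, and in the notation of
  \citet{dacosta2025} formula \eqref{eq:main} says
  \begin{equation*}
    \frac{\dd\mu^h(\,\cdot\mid y)}{\dd\omega_{h^{-1}(\{y\})}}(x)
    \propto
    \frac{\dd\mu}{\dd\omega_\X}(x)\,
    \bigl\lvert\omega_{\ker(\D h(x))^\perp}(x)[\nabla h(x)]\bigr\rvert^{-1}.
  \end{equation*}
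  Our version satisfies this at every regular value for which the right-hand
  side can be normalised. We use $F_y$ because the hypotheses do not force
  almost every value to be regular. For a standard Gaussian on $\R^2$ and
  $h(x)=x_1+\lvert x_2\rvert$, almost every point is regular, yet every fiber
  has a corner. Theorem~\ref{thm:main} covers this case too.
\end{remark}

\begin{example}
  Consider the example of \citet{dacosta2025}, where $\mu$ is the standard
  Gaussian on $\R^2$ and $h(x)=x_1^2/a^2+x_2^2/b^2$ with $a,b>0$. A natural,
  discontinuous, auxiliary variable is the angle $t\in[0,2\pi)$ in
  $x=\sqrt{y}\,(a\cos t,b\sin t)$. Since $\dd x=\frac{ab}{2}\,\dd y\,\dd t$,
  formula \eqref{eq:elementary} gives $p(t\mid y)\propto\rho(x)$. Arc length on
  the ellipse is $\dd s=\frac{ab}{2}\lVert\nabla h(x)\rVert\,\dd t$. The
  conditional density with respect to arc length is therefore proportional to
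  $\rho/\lVert\nabla h\rVert$.
\end{example}

\section{Discussion}
\label{sec:discussion}

Compared with the proof of \citet{dacosta2025}, the argument above drops the
existence theorem, replaces five lemmas on disintegrations by
Lemma~\ref{lem:elementary}, and has no patching step. That step needs care,
since local densities known only up to a constant do not by themselves determine
the relative masses of the components of a disconnected fiber. Here each fiber
has one normalising constant from the start.

Compared with the route through the coarea formula for submersions, three things
are saved.
\begin{itemize}
  \item No local integral formula is proved and then globalised. The only sum
    over charts is the one that defines volume, and no partition of unity is
    needed.
  \item Measurability in $y$ and the passage to arbitrary Borel densities need
    no separate argument. All the fiber densities are slices of one Borel
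    function $p$.
  \item The identity between Gram determinants, or its counterpart for forms or
    densities, is replaced by the determinant of a block triangular matrix.
\end{itemize}
This second gain is smaller than the first. It comes from the order of the
argument, in which the coordinates are made global before anything is
conditioned, and not from a new analytic tool: both routes rely on the inverse
function theorem, a factorisation of the Jacobian and iterated integration.
Beyond the elementary formula \eqref{eq:elementary} and the definition of
volume, the work in the construction is the two paragraphs that prove
Lemma~\ref{lem:auxiliary}.

\appendix

\section{Background and Conventions}
\label{app:background}

\paragraph{Standard theorems}
We use the inverse function theorem in the following form: a $C^1$ map from a
$k$-dimensional $C^1$ manifold to $\R^k$, whose derivative at $x$ is invertible,
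restricts to a chart on a neighbourhood of $x$. Tonelli's theorem states that a
non-negative measurable function on a product of two $\sigma$-finite measure
spaces has measurable partial integrals, and that its integral equals the
iterated integral.

\paragraph{Manifolds}
Manifolds are Hausdorff and second countable. They need not be connected or
orientable, and submanifolds carry the induced metric. Nothing changes if $\X$
is only assumed metrizable and $\mu$ is a $\sigma$-finite Radon measure. In that
case each component is second countable, only countably many components have
positive mass, and the union of the others is null by inner regularity and can
be discarded. In dimension zero, $\R^0$ is a point of mass one and the empty
determinant is $1$, so volume is counting measure. The proofs thus include the
case $n=d$.

\paragraph{Jacobians}
In Definition~\ref{def:jacobian}, let $e_1,\dots,e_l$ be an orthonormal basis of
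$(\ker\D u(x))^\perp$. The matrix $Q$ of $\D u(x)$ in this basis has entries
$\langle\nabla u_a(x),e_b\rangle$. The gradients lie in $(\ker\D u(x))^\perp$,
so $Ju(x)=\lvert\det Q\rvert$ is the volume of the parallelepiped they span.
This is the quantity $\lvert\omega_{\ker(\D u(x))^\perp}(x)[\nabla u(x)]\rvert$
of \citet{dacosta2025}. Its square is
$\det(QQ^\top)=\det(\langle\nabla u_a,\nabla u_b\rangle)_{a,b}$, which is
continuous in $x$. If $u$ is a chart, the metric has matrix $g=(QQ^\top)^{-1}$
in that chart, so $1/Ju=\sqrt{\det g}$ is the usual volume density.

\paragraph{Hypotheses}
\citet[Assumptions~2.3 and~2.12]{dacosta2025} require that $\mu$ and
$h_\star\mu$ be $\sigma$-finite, that $\mu$-almost every point be regular, and
that $\mu$ be Radon and absolutely continuous with respect to the measure
induced by a $d$-form. Such a measure has a Lebesgue density in each chart, and
$\omega_\X$ has a positive one. Hence $\mu\ll\omega_\X$, and the Radon--Nikodym
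theorem provides the finite Borel density $\rho$ of Assumption~\ref{asm:main}.
Theorem~\ref{thm:main} holds for any choice of this density.

\end{document}
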